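# THE OPTIMAL RADIUS OF CONVERGENCE BALLS IN THE SUPREMUM NORM UNDER LIPSCHITZ CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the derivative of an operator is Lipschitz continuous and satisfies the radius Lipschitz condition with $L$-average on the ball of radius $r$ about a zero, where $\int_0^rL(u)\,du=1$. In spaces of continuous functions with the supremum norm, we show that every radius $\rho<r$ is the radius of a convergence ball of a pointwise damped Newton method. Its parameters and its number of steps depend on $\rho$, but not on the dimension. No method reaches a radius greater than $r$ for all such operators. For the classical Lipschitz condition on this ball in real $\ell^p_d$, all radii below $r$ can be reached at a cost independent of $d$ exactly when $p=2$ or $p=\infty$. For every other $p$, radii close to $r$ require exponentially many evaluations.

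## 1. INTRODUCTION

Let $f$ be a differentiable operator between Banach spaces $E$ and $F$, and let $x^*$ be a zero of $f$ at which $f'$ is invertible. A convergence ball of a method is a ball $\mathbf B(x^*,\rho)$ from each point of which the method converges to $x^*$. If $f'(x^*)^{-1}f'$ has Lipschitz constant $L$, the Newton method has the sharp radius $2/(3L)$; see [5, 10, 12]. Wang [14] found its sharp radius under the radius Lipschitz condition with $L$-average, and Ferreira [2] treated general majorants. For analytic operators, Traub and Woźniakowski [13] enlarged the ball by solving polynomial operator equations of increasing degree.

The King–Werner method [7, 15] starts from $x_0=y_0=z_0$ and is given by

$$
(1.1)\qquad
\begin{aligned}
x_{n+1}&=x_n-f'(y_n)^{-1}f(x_n),\\
z_{n+1}&=x_{n+1}-f'(y_n)^{-1}f(x_{n+1}),\\
y_{n+1}&=(x_{n+1}+z_{n+1})/2 .
\end{aligned}
$$

It attains order $1+\sqrt2$ with one value of $f$ and one of $f'$ per step. Ye, Li and Hou [16] gave a convergence criterion and a convergence ball for it. No method can improve their criterion, because their majorizing function has no zero when the criterion fails. Their ball, like that of the Newton method, is strictly smaller than the ball $\mathbf B(x^*,r)$ on which their hypothesis is imposed, where

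$$
(1.2)\qquad \int_0^rL(u)\,du=1 .
$$

This leaves the question of how large a convergence ball can be when the method may be chosen freely.

We answer this question in the spaces $C(\Omega)$ with $\Omega$ compact. These include $C[a,b]$, $L^\infty$, $\ell^\infty$ and $\mathbb R^d$ with the maximum norm. Consider the iteration

$$
(1.3)\qquad x_{n+1}=x_n+\lambda|\Delta_n|^{s-2}\Delta_n,\qquad \Delta_n=-f'(x_n)^{-1}f(x_n),
$$

in which the modulus and the product are taken pointwise. Assume Wang's condition and Lipschitz continuity of $f'$; both follow from the hypothesis of [16]. In Section 3 we prove that, for each $\rho<r$, suitable $s$ and $\lambda$ make $\mathbf B(x^*,\rho)$ a convergence ball of (1.3), with an error bound independent of $\Omega$. After a bounded number of steps one can pass to (1.1). We also show that no method has a radius greater than $r$ for this class.

For constant $L$ the optimal radius is therefore $1/L$, in place of $2/(3L)$. Scalar damping cannot achieve this. In every real $C(\Omega)$ of dimension at least two, the Newton and King–Werner methods can fail at distance $2(\sqrt2-1)/L$ for all choices of scalar step lengths.

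Section 4 shows that the supremum norm is exceptional. We impose the classical Lipschitz condition on $\mathbf B(x^*,r)$ in real $\ell^p_d$. Every radius below $r$ can still be reached, but unless $p=2$ or $p=\infty$, radii close to $r$ cost exponentially many evaluations in $d$. Particular functions $L$ are treated in Section 5.

The main tool comes from the geometry of Banach spaces. Hájek [4] proved that real functions on $c_0$ with locally uniformly continuous derivative have locally compact derivative. We use a finite form of this result to obtain a distribution inequality, of the kind introduced by Burkholder and Gundy [1], for the Newton corrections. The resulting constants are very large. An elementary variant, with explicit constants that depend on the dimension, is given in Remark 5.1.

## 2. PRELIMINARIES

Throughout, $L$ is positive, continuous and nondecreasing on $[0,r]$, and (1.2) holds. In complex spaces, differentiability in the real sense suffices.

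**Definition 2.1.** Let $f$ be Fréchet differentiable on $\mathbf B(x^*,r)$, with $f(x^*)=0$ and $f'(x^*)$ invertible. We say that $f$ is *of class $(L,K)$ at $x^*$* if, for all $x,x'\in\mathbf B(x^*,r)$ and $0\le\tau\le1$,

$$
(2.1)\qquad \big\|f'(x^*)^{-1}\big(f'(x)-f'(x^*+\tau(x-x^*))\big)\big\|\le\int_{\tau\|x-x^*\|}^{\|x-x^*\|}L(u)\,du,
$$

$$
(2.2)\qquad \|f'(x^*)^{-1}(f'(x)-f'(x'))\|\le K\|x-x'\| .
$$

Condition (2.1) is the radius Lipschitz condition of [14]. The constant $K$ will not affect the radius. Both conditions hold, with $K=L(r)$, if

$$
(2.3)\qquad \|f'(x^*)^{-1}f''(x)\|\le L(\|x-x^*\|),\qquad x\in\mathbf B(x^*,r).
$$

In turn, (2.3) follows from the hypothesis of [16, Theorem 4.1]. There $L$ is also convex, $\|f'(x^*)^{-1}f''(x^*)\|\le L(0)$, and

$$
(2.4)\qquad \|f'(x^*)^{-1}(f''(x')-f''(x))\|\le L(\|x-x^*\|+\|x'-x\|)-L(\|x-x^*\|)
$$

whenever $\|x-x^*\|+\|x'-x\|\le r$.

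In the convergence proofs we take $x^*=0$ and put $g=f'(0)^{-1}f$. This does not change the correction $\Delta(x)=-f'(x)^{-1}f(x)$. Define

$$
\bar g(x)=\int_0^1\frac{g(\tau x)}{\tau}\,d\tau,\qquad U(x)=x-\bar g(x),\qquad V(x)=\bar g(x)-g(x).
$$

Then $\bar g'(x)=\int_0^1g'(\tau x)\,d\tau$, so $U'$ and $V'$ have Lipschitz constant at most $2K$. The following lemma contains an a posteriori estimate in the tradition of [3].

**Lemma 2.1.** *Let $f$ be of class $(L,K)$ at $0$, and let $\|x\|\le\rho<r$ and $q=\int_0^\rho L(u)\,du$. Then $\Delta=\Delta(x)$ exists, $\|\Delta\|\le2\rho/(1-q)$, and $w=x+\Delta$ satisfies*

$$
(2.5)\qquad w=U'(x)w+V'(x)\Delta,\qquad \|U'(x)\|+\|V'(x)\|\le q,
$$

$$
(2.6)\qquad \|w\|\le q\|\Delta\| .
$$

*Proof.* By (2.1), $\|g'-I\|\le q$ on $\overline{\mathbf B(0,\rho)}$. Hence $\|g'(x)^{-1}\|\le1/(1-q)$ and $\|g(x)\|\le2\rho$, which proves the bound on $\Delta$.

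Since $g(x)=\bar g'(x)x$, we have $\bar g'(x)(w-\Delta)+g'(x)\Delta=0$. This is the identity in (2.5). The inequality in (2.5) follows by integrating

$$
\|I-g'(\tau x)\|+\|g'(\tau x)-g'(x)\|\le\int_0^{\|x\|}L(u)\,du
$$

over $\tau$. Finally, (2.5) gives $\|w\|\le q\max\{\|w\|,\|\Delta\|\}$, and (2.6) follows because $q<1$. ∎

For the rest of this section, $E=C(\Omega)$ is the space of real or complex continuous functions on a compact Hausdorff space. Inequalities between functions are pointwise. Let $\mathcal S(B)$ be the set of differentiable $G:E\to\mathbb R$ for which $|G|$, $\|G'\|$ and the Lipschitz constant of $G'$ are at most $B$.

The next lemma and the first step of Lemma 2.3 are finite forms of Hájek's results [4]. We include proofs because the constants must be independent of $\Omega$. The first proof uses the standard second moment bound for a mixture of Gaussian shifts.

**Lemma 2.2.** *For $B,\varepsilon>0$ there is an integer $k=k(B,\varepsilon)$ such that*

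$$
\Big|\frac1k\sum_{j=1}^kG(x+u_j)-G(x)\Big|\le\varepsilon
$$

*whenever $G\in\mathcal S(B)$, $x,u_1,\dots,u_k\in E$ and $\sum_j|u_j|\le B$.*

*Proof.* Put $\Phi(a)=G(x+\sum_ja_ju_j)$ for $a\in\mathbb R^k$. Then

$$
|\Phi(a+b)-\Phi(a)-\Phi'(a)b|\le\tfrac12B^3\|b\|_\infty^2 .
$$

Starting at $a$, take $l$ independent steps whose coordinates are independent symmetric signs multiplied by $\sigma/\sqrt l$. Each step changes the expectation of $\Phi$ by at most $B^3\sigma^2/(2l)$. By the central limit theorem, a standard Gaussian vector $Z$ therefore satisfies

$$
|\mathbb E\Phi(a+\sigma Z)-\Phi(a)|\le\tfrac12B^3\sigma^2 .
$$

Let $e_j$ be the coordinate vectors and put $H=k^{-1}\sum_j\exp(Z_j/\sigma-1/(2\sigma^2))$. Then

$$
\frac1k\sum_j\mathbb E\Phi(e_j+\sigma Z)=\mathbb E[H\,\Phi(\sigma Z)].
$$

The variable $H$ has mean $1$ and variance at most $\exp(1/\sigma^2)/k$. Thus the quantity in the lemma is at most

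$$
B^3\sigma^2+Bk^{-1/2}\exp(1/(2\sigma^2)).
$$

Choose first $\sigma$ and then $k$. ∎

**Lemma 2.3.** *For $B,\delta>0$ there is $C=C(B,\delta)$ with the following property. Let $G\in\mathcal S(B)$, and let $\{x_n\}$ and $\{h_n\}$ be finite sequences in $E$ with $\sum_n|x_{n+1}-x_n|\le B$ and $\|h_n\|\le1$. Then*

$$
\#\{n:|G'(x_n)h_n|>\delta\}\le C\,\Big\|\sum_n|h_n|\Big\| .
$$

*Proof.* *Step 1.* We find $M=M(B,\delta)$ such that, if $\sum_n|h_n|\le1$, fewer than $M$ indices satisfy $|G'(x_n)h_n|>\delta/2$.

Keep only these indices, and change the signs of the $h_n$ so that $G'(x_n)h_n>\delta/2$. With $\tau=\min\{1,\delta/(2B)\}$ and $\varepsilon=\tau\delta/12$, we have

$$
G(x_n+\tau h_n)>G(x_n)+3\varepsilon .
$$

Since $|G|\le B$, we can retain a fixed proportion of the indices so that all values $G(x_n)$ lie in an interval of length $\varepsilon$. For retained indices $i<j<l$, put $v=x_i+\tau h_i+x_l-x_j$. Since $G(x_i+\tau h_i)>G(x_l)+2\varepsilon$, at least one of the inequalities

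$$
G(v)<G(x_i+\tau h_i)-\varepsilon,\qquad G(v)>G(x_l)+\varepsilon
$$

holds.

Let $k=k(B+1,\varepsilon)$. If there are sufficiently many indices, Ramsey's theorem for triples gives $n_0<\dots<n_{2k}$ all of whose triples satisfy the same inequality. If it is the first one, take

$$
x=x_{n_0}+\tau h_{n_0},\qquad u_j=x_{n_{2j}}-x_{n_{2j-1}}\quad(1\le j\le k).
$$

If it is the second one, take

$$
x=x_{n_{2k}},\qquad u_j=x_{n_{2j-2}}+\tau h_{n_{2j-2}}-x_{n_{2j-1}}\quad(1\le j\le k).
$$

In both cases $\sum_j|u_j|\le B+1$, which contradicts Lemma 2.2.

*Step 2.* Let $I=\{n:|G'(x_n)h_n|>\delta\}$ and $m=\|\sum_n|h_n|\|$. Suppose that $\#I>2M^2Bm/\delta$. By the Riesz theorem there are positive measures $\mu_n$ of mass at most $B$ such that $|G'(x_n)h|\le\int|h|\,d\mu_n$.

Choose $n_1,\dots,n_M$ independently and uniformly from $I$. The expectation of

$$
\sum_{j\ne l}\int|h_{n_l}|\,d\mu_{n_j}
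$$

is at most $M^2Bm/\#I<\delta/2$. Fix a choice for which this sum is less than $\delta/2$, and arrange it in nondecreasing order. Repeated indices are allowed. Put

$$
\tilde h_j=\frac{h_{n_j}}{\max\{1,\sum_l|h_{n_l}|\}} .
$$

Then $\sum_j|\tilde h_j|\le1$ and $|h_{n_j}-\tilde h_j|\le\sum_{l\ne j}|h_{n_l}|$. Hence $|G'(x_{n_j})\tilde h_j|>\delta/2$ for all $M$ values of $j$. Since $\sum_j|x_{n_{j+1}}-x_{n_j}|\le B$, this contradicts Step 1. Thus $C=2M^2B/\delta$ suffices. ∎

## 3. CONVERGENCE BALL IN THE SUPREMUM NORM

By (2.6), the Newton correction points towards the solution at those points of $\Omega$ where its modulus is nearly maximal. A high power in (1.3) favors these points. The difficulty is that they may change at every step, and there may be arbitrarily many of them. Lemma 2.3 limits their influence on any fixed point of $\Omega$.

**Theorem 3.1.** *Let $0<\rho<r$. There are $s_0\ge3$ and $c,Y>0$, depending only on $L$, $K$ and $\rho$, with the following property. Let $E=C(\Omega)$, let $f$ be of class $(L,K)$ at $x^*$, and let $s\ge s_0$ and $0<\lambda\le cY^{2-s}$. If $\|x_0-x^*\|\le\rho$, then (1.3) is well defined, remains in $\mathbf B(x^*,r)$, and satisfies*

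$$
(3.1)\qquad \|x_n-x^*\|\le\frac{32r}{\rho}(\lambda n)^{-1/(s-2)},\qquad n\ge1 .
$$

*Proof.* Take $x^*=0$. Put $\rho'=(\rho+r)/2$ and $q=\int_0^{\rho'}L(u)\,du$, and fix $q<\theta<\nu<1$. Define

$$
c=1-\nu,\qquad Y=\frac{2r}{1-q},\qquad \eta=\frac\rho8,\qquad S_0=\frac{4\rho^2}{c},\qquad \Lambda=\frac{2\eta^2+S_0}{\eta}.
$$

Choose a smooth compactly supported map $\chi$ of the scalar field into itself, equal to the identity near $\{|\zeta|\le\rho'\}$, with $\max|\chi|<r$. For $\omega\in\Omega$, consider the real and imaginary parts of

$$
(3.2)\qquad x\mapsto U(\chi\circ x)(\omega),\qquad x\mapsto V(\chi\circ x)(\omega).
$$

By (2.2) and (2.5), these four functions belong to $\mathcal S(B)$ for some $B\ge\Lambda$ depending only on $L$, $K$ and $\rho$. Let $C$ be the constant of Lemma 2.3 for this $B$ and for $\delta=(\theta-q)\eta/(4Y)$. None of these constants depends on $s$ or $\lambda$.

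Put

$$
\varepsilon_s=\Big(\frac\theta\nu\Big)^s\Big(4+8Cs\log\frac{Y}{\theta\eta}\Big).
$$

Choose $s_0\ge3$ so that, for all $s\ge s_0$,

$$
(3.3)\qquad
\begin{gathered}
4C\theta^s\le1,\qquad \varepsilon_s\le c/2,\qquad 1+S_0/\eta^2\le(3/2)^s,\\
\varepsilon_s(\eta^2+S_0)\le\min\{\eta^2,\rho'^2-\rho^2\}.
\end{gathered}
$$

Let $N=\lceil1/(\lambda\eta^{s-2})\rceil$. Since $\lambda\eta^{s-2}\le1$,

$$
(3.4)\qquad \eta^2\le\lambda N\eta^s\le2\eta^2 .
$$

We prove by induction that, for $0\le m\le N$,

$$
(3.5)\qquad \max_{n\le m}\|x_n\|\le\rho',\qquad \sum_{n<m}|x_{n+1}-x_n|\le\Lambda .
$$

This is clear for $m=0$. Assume it for $m-1$. By Lemma 2.1, both $\Delta_n$ and $w_n=x_n+\Delta_n$ exist and have norm at most $Y$ for $n<m$. Write

$$
S=\lambda\Big\|\sum_{n<m}|\Delta_n|^s\Big\|,\qquad R=2\lambda\nu^{-s}\Big\|\sum_{n<m}|w_n|^s\Big\| .
$$

*Step 1: a distribution inequality.* For $a>0$, put

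$$
D(a)=\max_\omega\#\{n<m:|\Delta_n(\omega)|>a\},\qquad W(a)=\max_\omega\#\{n<m:|w_n(\omega)|>a\}.
$$

We claim that

$$
(3.6)\qquad W(\theta a)\le2C\,(W(a)+D(a)),\qquad a\ge\eta .
$$

Truncate $w_n$ and $\Delta_n$ at height $a$ by writing

$$
w_n=\frac{aw_n}{\max\{a,|w_n|\}}+Yh_n,\qquad \Delta_n=\frac{a\Delta_n}{\max\{a,|\Delta_n|\}}+Yk_n .
$$

Then $\|h_n\|,\|k_n\|\le1$, $\sum_n|h_n|\le W(a)$ and $\sum_n|k_n|\le D(a)$. By (2.5),

$$
|w_n|\le qa+Y|U'(x_n)h_n|+Y|V'(x_n)k_n| .
$$

Hence, if $|w_n(\omega)|>\theta a$, one of the real and imaginary parts of $(U'(x_n)h_n)(\omega)$ and $(V'(x_n)k_n)(\omega)$ exceeds $\delta$ in modulus. By the induction hypothesis, Lemma 2.3 applies to $x_0,\dots,x_{m-1}$ and to each of the four functions from (3.2). This proves (3.6).

Let $W^*=\sup_{a\ge\theta\eta}\lambda a^sW(a)$, which is finite. Since $\lambda a^sD(a)\le S$, (3.6) gives $W^*\le2C\theta^s(W^*+S)$. Thus $W^*\le4C\theta^sS$ by (3.3). It follows from (3.4) that

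$$
\begin{aligned}
\lambda\sum_{n<m}|w_n|^s
&\le\lambda N(\theta\eta)^s+\int_{\theta\eta}^Y\lambda sa^{s-1}W(a)\,da\\
&\le2\eta^2\theta^s+4Cs\theta^sS\log\frac{Y}{\theta\eta}.
\end{aligned}
$$

Consequently,

$$
(3.7)\qquad R\le\varepsilon_s(\eta^2+S).
$$

*Step 2: completion of the induction.* Since $x_n=w_n-\Delta_n$ and $\lambda|\Delta_n|^{s-2}\le c$,

$$
|x_{n+1}|^2\le|x_n|^2+2\lambda\big(|\Delta_n|^{s-1}|w_n|-|\Delta_n|^s\big)+c\lambda|\Delta_n|^s .
$$

By distinguishing whether or not $|w_n|\le\nu|\Delta_n|$, we see that

$$
|\Delta_n|^{s-1}|w_n|\le\nu|\Delta_n|^s+\nu^{-s}|w_n|^s .
$$

Therefore

$$
(3.8)\qquad |x_{n+1}|^2\le|x_n|^2-c\lambda|\Delta_n|^s+2\lambda\nu^{-s}|w_n|^s .
$$

Summation gives $cS\le\rho^2+R$ and $\|x_m\|^2\le\rho^2+R$. By (3.7) and (3.3), the first of these inequalities implies

$$
(3.9)\qquad S\le S_0,\qquad R\le\min\{\eta^2,\rho'^2-\rho^2\}.
$$

Hence $\|x_m\|\le\rho'$. Also $|\Delta_n|^{s-1}\le(\eta^s+|\Delta_n|^s)/\eta$, so

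$$
\sum_{n<m}|x_{n+1}-x_n|\le\frac{\lambda N\eta^s+S}{\eta}\le\Lambda .
$$

This proves (3.5).

*Step 3: reduction of the error.* Take $m=N$ and fix $\omega\in\Omega$. By (3.9), (3.4) and (3.3), there is $n<N$ such that

$$
|\Delta_n(\omega)|^s+|w_n(\omega)|^s\le\frac{S_0+\eta^2}{\lambda N}\le\Big(\frac{3\eta}2\Big)^s .
$$

Thus $|x_n(\omega)|\le3\eta$. Summing (3.8) from $n$ to $N-1$ gives $|x_N(\omega)|^2\le9\eta^2+R\le10\eta^2$. Since $\omega$ was arbitrary, $\|x_N\|\le\rho/2$.

*Step 4: rescaling.* As $L$ is nondecreasing, $x\mapsto2^jg(2^{-j}x)$ is of class $(L,K)$ at $0$ for every $j\ge0$. The points $2^jx_n$ follow (1.3) for this operator, with the smaller parameter $2^{-j(s-2)}\lambda$. We can therefore repeat the argument in stages $j=0,1,\dots$.

During stage $j$ the error is at most $2^{-j}\rho'$, and at its end the error is at most $2^{-j-1}\rho$. By (3.4), this stage has at most $2\cdot2^{j(s-2)}/(\lambda\eta^{s-2})$ steps. Hence every index $n$ in stage $j$ satisfies $\lambda n\le4(2^j/\eta)^{s-2}$. This gives (3.1). ∎

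The slow rate in (3.1) matters only for a bounded number of steps.

**Theorem 3.2.** *Under the assumptions of Theorem 3.1, there is $N_0$, depending only on $L,K,\rho,s$ and $\lambda$, such that $N_0$ steps of (1.3) followed by (1.1) give a sequence converging to $x^*$. If $f''$ exists and is Lipschitz continuous near $x^*$, the $R$-order is at least $1+\sqrt2$. In particular, this holds under the hypothesis of* [16, Theorem 4.1].

*Proof.* Take $x^*=0$, and use (3.1) to make the error at most $1/(4K)$. Renumber the iterates from this point and write $e_n=\|x_n\|$. Suppose that $\|z_n\|\le e_n\le e_0$. Then $\|g'(y_n)^{-1}\|\le4/3$, and (2.2) gives

$$
\|x-g'(y_n)^{-1}g(x)\|\le2Ke_n\|x\|\qquad\text{for }\|x\|\le e_n .
$$

Hence $e_{n+1}\le e_n/2$ and $\|z_{n+1}\|\le2Ke_ne_{n+1}\le e_{n+1}$. Convergence follows by induction.

The order follows by the usual calculation. We have

$$
g'(y_n)x_{n+1}=\big(g'(y_n)-g'(x_n/2)\big)x_n+\big(g'(x_n/2)x_n-g(x_n)\big).
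$$

Since $y_n-x_n/2=z_n/2$, the error bound for the midpoint rule gives $e_{n+1}=O(\|z_n\|e_n+e_n^3)=O(e_n^2e_{n-1})$. The positive root of $t^2=2t+1$ is $1+\sqrt2$. ∎

The radius $r$ cannot be exceeded, even with complete knowledge of $f$.

**Theorem 3.3.** *Every nonzero real Banach space carries a $C^2$ operator with two zeros at distance $2r$, at each of which (2.3) holds. If $L$ is convex, (2.4) also holds at both. Hence no method has a convergence ball of radius greater than $r$ for all operators satisfying these hypotheses.*

*Proof.* For $t\le r$, define $\varphi$ by $\varphi(0)=0$, $\varphi'(0)=1$ and $\varphi''(t)=-L(t_+)$, where $t_+=\max\{t,0\}$. Since $\varphi'(r)=0$, the rule $\varphi(2r-t)=\varphi(t)$ extends it to a $C^2$ function on $\mathbb R$. Choose a vector $e$ and a functional $\ell$ with $\|e\|=\|\ell\|=\ell(e)=1$, and put

$$
f(x)=x+\big(\varphi(\ell(x))-\ell(x)\big)e .
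$$

Then $f(0)=f(2re)=0$, $f'(0)=I$, and $f'(2re)$ is an involution taking $e$ to $-e$. Within distance $r$ of either zero $x^*$,

$$
f'(x^*)^{-1}f''(x)(h,k)=\mp L\big((\pm\ell(x-x^*))_+\big)\,\ell(h)\ell(k)\,e .
$$

Monotonicity of $L$ gives (2.3), and convexity gives (2.4). A sequence starting from $re$ cannot converge to both zeros. ∎

The following example shows why pointwise operations are used in (1.3).

**Proposition 3.1.** *Let $E=C(\Omega)$ be real and of dimension at least two. There is a quadratic operator $f$ with $f(0)=0$, $f'(0)=I$ and $\|f''\|\le1$, and a line $\Gamma$ not containing $0$, with the following properties. The line contains a point of norm $2(\sqrt2-1)$, and $f'(x)^{-1}f(x')$ is parallel to $\Gamma$ for all $x,x'\in\Gamma$ at which it is defined.*

*Proof.* Choose $\omega_1\ne\omega_2$ and a unit vector $v$ with $v(\omega_1)=1$ and $v(\omega_2)=-1$. Put $\xi=(x(\omega_1)+x(\omega_2))/2$ and $\zeta=(x(\omega_1)-x(\omega_2))/2$, so that $|\xi|+|\zeta|\le\|x\|$. Then

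$$
f(x)=x+\tfrac12(\xi^2-2\xi\zeta-\zeta^2)v
$$

satisfies $\|f''\|\le1$. Let $a=2(\sqrt2-1)$, so that $a^2=4(1-a)$. On the line $x(\tau)=\tau a\mathbf1+2(1-\tau)v$, substitution gives

$$
f(x(\tau))=\tau\big(a\mathbf1+\tfrac12a^2v\big).
$$

Differentiating in $\tau$ shows that $f'(x(\tau))^{-1}f(x(\tau'))=\tau'(a\mathbf1-2v)$. ∎

In this example $r=1$. The Newton and King–Werner methods started at $a\mathbf1$ never leave $\Gamma$, whatever scalar step lengths are used.

## 4. COST OF LARGE CONVERGENCE BALLS IN THE $\ell^p$ NORMS

In this section $L\equiv1$, so $r=1$, and $E=\ell^p_d$ is real. For $\rho<1$, consider all smooth maps $f:E\to E$ that are of class $(1,1)$ at a zero $x^*$ with $\|x^*\|\le\rho$. Such a zero is unique. Indeed, (2.6) at the midpoint of two of them gives $\|\Delta\|\le\rho\|\Delta\|$, so $\Delta=0$ and both coincide with the midpoint.

Let $n(p,d,\rho)$ be the least number of evaluations with which some method finds a point within $1/2$ of $x^*$, for every such $f$. The Newton method converges to $x^*$ from any such point. Methods may choose their evaluation points adaptively and may use the norm in any way. They may also be randomized, with success probability at least $1/2$. One evaluation gives $f$ and all its derivatives at one point.

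We first construct an operator in the plane.

**Lemma 4.1.** *Let $1\le p<\infty$ and $p\ne2$. There are a unit vector $e\in\ell^p_2$, a vector $v$ with both coordinates nonzero, an invertible matrix $T$ and a smooth map $g:\ell^p_2\to\ell^p_2$ such that*

(i) $g(0)=0$, $g'(0)=I$ *and* $\sup\|g''\|<1$;

(ii) $g(e+h)=T(h+v)$ *for all sufficiently small* $h$;

(iii) $\|e+\tau v\|>1$ *for all* $\tau\ne0$.

*Proof.* We first find unit vectors $e,e'$ and a symmetric bilinear form $Q$ of norm one such that

$$
(4.1)\qquad Q(e,e')=1,\qquad Q(e,e)=-Q(e',e')=a>0 .
$$

For $p=1$, take the coordinate vectors and $a=1/2$.

Let $p>1$. Denote by $J$ the rotation through a right angle, which is an isometry, and by $j(e)$ the norming functional of a unit vector $e$. Define a symmetric form $S$, depending continuously on $e$, by

$$
S(e,\cdot)=j(e),\qquad S(Je,Je)=-1 .
$$

It satisfies $S(Jx,-Jy)=S(x,y)$.

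Put $e^0=(1,0)$ if $p<2$, and $e^0=2^{-1/p}(1,1)$ if $p>2$. At $e=e^0$ the form is, respectively,

$$
x_1y_1-x_2y_2\qquad\text{or}\qquad 2^{2/p-1}(x_1y_2+x_2y_1).
$$

Comparison with the Euclidean norm shows that its maximum over pairs of unit vectors is attained only at $\pm(e^0,e^0)$ and $\pm(Je^0,-Je^0)$. Hence, as $e\to e^0$, the form $S$ has a maximizing pair $(x,y)$ tending to $(e^0,e^0)$.

At this pair, $j(y)$ is proportional to $S(x,\cdot)$ and $j(x)$ is proportional to $S(y,\cdot)$. Thus the map

$$
\psi(\xi)=\Big(\frac{S_{21}+S_{22}\xi}{S_{11}+S_{12}\xi}\Big)^{1/(p-1)},
$$

where the power preserves signs, interchanges the slopes of $x$ and $y$. It also fixes the slope of $e$. For $e=e^0$, the value of $|\psi'|$ at that slope is $0$ if $p<2$, and $1/(p-1)<1$ if $p>2$. By continuity, $\psi$ strictly decreases distances on a fixed interval about this slope when $e$ is close to $e^0$. Therefore $x=y=e$, and $\|S\|=1$.

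Choose such an $e=(e_1,e_2)$ with distinct positive coordinates. Put $e'=Je$ and $Q(x,y)=S(x,J^{-1}y)$. Evaluation on the basis $e,e'$ shows that $Q$ is symmetric and satisfies the equalities in (4.1), with

$$
|a|=|e_1^{p-1}e_2-e_2^{p-1}e_1|\ne0 .
$$

If $a<0$, replace $(Q,e')$ by $(-Q,-e')$. This proves (4.1).

Set $v=e+e'/a$. For $p=1$ we have $v=(1,2)$, and (iii) is immediate. For $p>1$, the functional $Q(e',\cdot)=j(e)$ vanishes at $v$. Hence both coordinates of $v$ are nonzero, and strict convexity gives (iii).

Finally, let $c=(1+a^2/2)^{-1}<1$. Choose a smooth function $\zeta_0:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. Put $\zeta(h)=\zeta_0(\varepsilon\log\|h\|_2)$, with $\zeta(0)=1$, and

$$
g(x)=x-\frac c2\big[Q(x,x)-\zeta(x-e)Q(x-e,x-e)\big]e' .
$$

The first two derivatives of $\zeta$ are $O(\varepsilon/\|h\|)$ and $O(\varepsilon/\|h\|^2)$. Thus $\|g''\|\le c+O(\varepsilon)$, and (i) holds for small $\varepsilon$. The matrix $T=I-cQ(e,\cdot)e'$ is invertible. Since $1-c=ca^2/2$, we have $g(x)=T(x+e'/a)$ near $e$. This is (ii). ∎

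The lower bound below hides this plane at random, following the general approach to oracle lower bounds in [9]. The Hilbert space case is elementary and is included for comparison; see [8] for the related connection between the continuous Newton method and starlike functions.

**Theorem 4.1.** (i) *If $p=2$ or $p=\infty$, then $\sup_dn(p,d,\rho)<\infty$ for every $\rho<1$.*

(ii) *If $1\le p<\infty$ and $p\ne2$, there is $\rho_p<1$ such that, for $\rho_p\le\rho<1$ and all large $d$,*

$$
\exp(c_1d)\le n(p,d,\rho)\le\exp(c_2d),
$$

*where $c_1,c_2>0$ do not depend on $d$.*

*All the upper bounds are attained by deterministic methods using only $f$ and $f'$.*

*Proof.* (i) The case $p=\infty$ follows from Theorem 3.1. For $p=2$, use $x_{n+1}=x_n+(1-\rho)\Delta_n$. This is the projection of $x_n$ onto the closed ball with center $x_n+\Delta_n$ and radius $\rho\|\Delta_n\|$. By (2.6) that ball contains $x^*$, and $\|x_n-x^*\|\le2\|\Delta_n\|$. Induction gives

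$$
\|x_{n+1}-x^*\|^2\le\|x_n-x^*\|^2-(1-\rho)^2\|\Delta_n\|^2\le\Big(1-\frac{(1-\rho)^2}4\Big)\|x_n-x^*\|^2 .
$$

(ii) *Upper bound.* Let $q=\rho+\varepsilon<1$. Take an $\varepsilon$-net of $\overline{\mathbf B(0,\rho)}$, contained in that ball, with at most $(1+2/\varepsilon)^d$ points. Evaluate $f$ and $f'$ at the midpoints of all pairs of net points. Call a net point $z$ *acceptable* if, for every net point $z'$, the correction $\Delta$ at $m=(z+z')/2$ exists and

$$
\|m+\Delta-z\|\le q\|\Delta\|+\varepsilon .
$$

By (2.6), a net point within $\varepsilon$ of $x^*$ is acceptable. If $z$ and $z'$ are both acceptable, averaging their inequalities gives $\|\Delta\|\le\varepsilon/(1-q)$, and hence $\|z-z'\|\le2\varepsilon/(1-q)$. For small $\varepsilon$, every acceptable point is therefore within $1/2$ of $x^*$.

*Lower bound.* Take $e,v,T,g$ from Lemma 4.1. Put $\alpha=|v_1|^p/\|v\|^p$ and $k=\lfloor\alpha(d-1)\rfloor+1$. Give each of the first $d-1$ indices the mass $\alpha/k$, and give the last index the remaining mass, which lies in $(0,1/k]$. The $L^p$ space of this probability measure is isometric to $\ell^p_d$, and we work in it.

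Let $A$ be a uniformly random $k$-element subset of the first $d-1$ indices. Identify $\ell^p_2$ with a plane in this space by the isometry

$$
(\xi_1,\xi_2)\mapsto\|v\|\Big(\frac{\xi_1}{v_1}\mathbf1_A+\frac{\xi_2}{v_2}\mathbf1_{A^c}\Big).
$$

Then $v$ becomes a constant function independent of $A$. The vector $e$ becomes a function bounded by a constant $M$ independent of $A$ and $d$. Averaging over $A$ and over $A^c$ gives a projection $P$ of norm one onto the plane.

Let $\delta>0$ be small, and put $\rho_p=1-\delta$ and $x^*=-\rho_pe$. On the plane define

$$
\Psi(h)=\rho_pT^{-1}g(e+h/\rho_p)-h-\rho_pv .
$$

By Lemma 4.1(ii), $\Psi$ vanishes for $\|h\|<\delta_0$, where $\delta_0>0$ is independent of small $\delta$. Choose a smooth function $\chi$ equal to $1$ on $\mathbf B(x^*,1)$ and to $0$ outside $\mathbf B(x^*,1+\delta)$. Put

$$
f_0(x)=x+\rho_pv,\qquad f_A(x)=f_0(x)+\chi(x)\Psi(Px).
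$$

We have $f_A(x^*)=0$ and $f_A'(x^*)=I-P+T^{-1}P$. On $\mathbf B(x^*,1)$,

$$
f_A'(x^*)^{-1}f_A(x)=x-Px+\rho_p\,g\big((Px-x^*)/\rho_p\big).
$$

Thus $f_A$ is of class $(1,1)$ at $x^*$ once $\rho_p\ge\sup\|g''\|$.

For a point $x$, let $b$ be its truncation to $[-M,M]$, and let $\bar b$ be the constant function equal to the mean of $b$. Call $x$ *blind* if $\|Pb-\bar b\|\le\delta$. By Hoeffding's inequality for sampling without replacement [6], the mean of $b$ on $A$ differs from its expectation by more than $t$ with probability at most $2\exp(-kt^2/(2M^2))$. That expectation is within $2M/k$ of $\bar b$. The deviation from $\bar b$ of the mean on $A^c$ is $-\alpha/(1-\alpha)$ times that on $A$. Hence, for large $d$, each fixed $x$ is blind with probability at least $1-2\exp(-c_0d)$, where $c_0=c_0(p,\delta)>0$.

If $x$ is blind, Lemma 4.1(iii) gives

$$
(4.2)\qquad \|x-x^*\|\ge\|b-x^*\|\ge\|Pb-x^*\|\ge\|\bar b-x^*\|-\delta\ge1-2\delta>\tfrac12 .
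$$

We claim that $f_A=f_0$ near every blind point. This is clear if $\|x-x^*\|>1+\delta$. Otherwise, the pointwise identity $|x-x^*|=|x-b|+|b-x^*|$ and (4.2) give

$$
\|x-b\|^p\le(1+\delta)^p-(1-2\delta)^p,\qquad \|\bar b+\rho_pe\|\le1+2\delta .
$$

Since $\bar b$ is a multiple of $v$, Lemma 4.1(iii) shows that $\|\bar b\|\to0$ as $\delta\to0$, uniformly in $x$, $A$ and $d$. Fix $\delta$ so small that these estimates imply

$$
\|Px\|\le\|x-b\|+\delta+\|\bar b\|<\delta_0 .
$$

The claim follows.

Now fix the random choices of a method that uses $n$ evaluations, and run it on $f_0$. With probability at least $1-2(n+1)\exp(-c_0d)$ over $A$, its evaluation points and its output are all blind. In that event it runs identically on $f_A$ and fails by (4.2). Averaging over the random choices shows that success probability $1/2$ for every $A$ requires $n+1\ge\frac14\exp(c_0d)$. The class grows with $\rho$, so this bound holds for all $\rho_p\le\rho<1$. ∎

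The lower bound uses the fact that the Lipschitz condition is imposed only on $\mathbf B(x^*,r)$. We have not determined the least possible $\rho_p$.

## 5. COROLLARIES OF THE CONVERGENCE THEOREMS

In this section $E=C(\Omega)$, and $x^*$ is a zero of $f$ at which $f'$ is invertible. The *combined method* is that of Theorem 3.2, with parameters chosen for the given $\rho$. It uses one value of $f$ and one of $f'$ per step.

**Example 5.1.** Let $L(u)=\gamma+Mu$, with $\gamma>0$ and $M\ge0$. Then

$$
r=\frac{2}{\gamma+\sqrt{\gamma^2+2M}} .
$$

Theorems 3.2 and 3.3 give the following result.

**Corollary 5.1.** *Suppose that $\|f'(x^*)^{-1}f''(x^*)\|\le\gamma$ and that $f'(x^*)^{-1}f''$ has Lipschitz constant $M$ on $\mathbf B(x^*,r)$. For each $\rho<r$, the combined method converges to $x^*$ from $\mathbf B(x^*,\rho)$ with $R$-order at least $1+\sqrt2$. In real spaces, no method has a radius greater than $r$ for this class.*

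The radius in [16, Corollary 5.2] is $4/\big(5(\gamma+\sqrt{\gamma^2+8M/5})\big)$, which is less than $r/2$.

**Example 5.2.** Let $L(u)=2\gamma/(1-\gamma u)^3$, so that $r=(1-1/\sqrt2)/\gamma$. Termwise estimation shows that Smale's condition [11] implies (2.3) for this $L$.

**Corollary 5.2.** *Suppose that $f$ is analytic on $\mathbf B(x^*,r)$ and that*

$$
\|f'(x^*)^{-1}f^{(k)}(x^*)\|\le k!\,\gamma^{k-1},\qquad k\ge2 .
$$

*For each $\rho<(1-1/\sqrt2)/\gamma$, the combined method converges to $x^*$ from $\mathbf B(x^*,\rho)$ with $R$-order at least $1+\sqrt2$.*

The constant $1-1/\sqrt2\approx0.293$ compares with $(5-\sqrt{17})/4\approx0.219$ for the Newton method [14], and with approximately $0.126$ in [16, Corollary 5.4]. The operator in Theorem 3.3 is not analytic for this $L$, so optimality within the analytic class is not asserted.

**Remark 5.1.** The constants in Theorem 3.1 involve Ramsey numbers and are not intended for computation. When $\Omega$ has $d$ points, there is an explicit alternative. With $q=\int_0^\rho L(u)\,du$, put

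$$
x_{n+1}=x_n+\big(|\Delta_n|-q\|\Delta_n\|_\infty\big)_+\operatorname{sgn}\Delta_n .
$$

By (2.6), this projects each coordinate of $x_n$ onto an interval or disc containing the corresponding coordinate of $x^*$. Hence, if $\|x_0-x^*\|_\infty\le\rho$, no coordinate of the error ever increases in modulus. The argument for $p=2$ in Theorem 4.1 then gives

$$
\|x_{n+1}-x^*\|_2^2\le\Big(1-\frac{(1-q)^2}{4d}\Big)\|x_n-x^*\|_2^2 .
$$

## REFERENCES

1. D. L. Burkholder and R. F. Gundy, Extrapolation and interpolation of quasi-linear operators on martingales, *Acta Math.*, **124** (1970), 249–304.

2. O. P. Ferreira, Local convergence of Newton's method under majorant condition, *J. Comput. Appl. Math.*, **235** (2011), 1515–1522.

3. W. B. Gragg and R. A. Tapia, Optimal error bounds for the Newton–Kantorovich theorem, *SIAM J. Numer. Anal.*, **11** (1974), 10–13.

4. P. Hájek, Smooth functions on $c_0$, *Israel J. Math.*, **104** (1998), 17–27.

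5. C. den Heijer, *On the local convergence of Newton's method*, Report NW 35/76, Mathematisch Centrum, Amsterdam, 1976.

6. W. Hoeffding, Probability inequalities for sums of bounded random variables, *J. Amer. Statist. Assoc.*, **58** (1963), 13–30.

7. R. F. King, Tangent methods for nonlinear equations, *Numer. Math.*, **18** (1972), 298–304.

8. Y. Lutsky, Continuous Newton method for star-like functions, *Electron. J. Differ. Equ. Conf.*, **12** (2005), 79–85.

9. A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

10. W. C. Rheinboldt, An adaptive continuation process for solving systems of nonlinear equations, *Banach Center Publ.*, **3** (1978), 129–142.

11. S. Smale, Newton's method estimates from data at one point, in: *The Merging of Disciplines*, Springer, New York, 1986, 185–196.

12. J. F. Traub and H. Woźniakowski, Convergence and complexity of Newton iteration for operator equations, *J. Assoc. Comput. Mach.*, **26** (1979), 250–258.

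13. J. F. Traub and H. Woźniakowski, Optimal radius of convergence of interpolatory iterations for operator equations, *Aequationes Math.*, **21** (1980), 159–172.

14. X. H. Wang, Convergence of Newton's method and uniqueness of the solution of equations in Banach space, *IMA J. Numer. Anal.*, **20** (2000), 123–134.

15. W. Werner, Über ein Verfahren der Ordnung $1+\sqrt2$ zur Nullstellenbestimmung, *Numer. Math.*, **32** (1979), 333–342.

16. X. Ye, C. Li and L. Hou, Convergence criterion and convergence ball of the King–Werner method under the radius Lipschitz condition, *Taiwanese J. Math.*, **11** (2007).
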